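# When does Low Dimension Help Noisy Nearest Neighbor Search? A Perspective from Oblique Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting on the leading singular vectors is a standard way to remove false neighbors from noisy data. In the usual model, $n$ points and a query lie in an unknown $k$-dimensional subspace of $\mathbb R^d$ and are observed with Gaussian noise of level $\sigma$. The best known guarantee tolerates $\sigma\approx k^{-1/4}$ instead of $d^{-1/4}$, but it needs the $k$-th singular value $s$ of the clean data to be large. This paper determines, up to constant factors, the smallest distance gap at which the nearest neighbor can be recovered, jointly in $n,d,k,\sigma,s$. The answer has a sharp transition at $s^2=\sigma^2\sqrt{nd}$. Below it, no procedure improves on comparing raw distances, even when $k=2$. Above it, the optimal rate is the better of the raw rate and the rate of a $k$-dimensional problem with noise variance $\sigma^2+\sigma^4d/s^2$. Orthogonal projection on a held-out singular subspace misses this rate, while an oblique projection attains it. Moreover, we determine the optimal rate for a noiseless query under no singular value assumption.

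## 1. Introduction

Nearest neighbor search underlies retrieval, nonparametric classification and the construction of similarity graphs. In high dimension, a small amount of noise in each coordinate can reorder the distances. The common remedy is to reduce the dimension by a truncated singular value decomposition (SVD) before searching.

Abdullah et al. (2014) introduced a model for this practice. Arbitrary points and a query lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. One point is within distance $1$ of the query, the others are at distance at least $1+\varepsilon$, and every coordinate receives $N(0,\sigma^2)$ noise. Their algorithm tolerates $\sigma$ up to about $d^{-1/4}$, a range in which the noise does not yet change the nearest neighbor.

Recently, Kannan, Shin and Woodruff (2026) went beyond this range. They showed that SVD projection succeeds for $\sigma$ up to about $k^{-1/4}$, and that nothing succeeds at much larger noise. However, their guarantee needs the $k$-th singular value $s$ of the clean data to dominate the spectral norm of the noise, which is of order $\sigma(\sqrt n+\sqrt d)$. Their lower bounds concern $k$ and $\varepsilon$. This leaves open whether a condition on $s$ is needed, what the right condition is, and whether SVD projection is the right algorithm.

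This paper answers all three questions. Our contributions are the following.

- *Matching bounds with a sharp transition.* We find the optimal gap $\varepsilon$ up to constant factors, including all logarithms. In the worst case, low dimension gives no benefit until $s$ reaches $\sigma(nd)^{1/4}$, with leading constant exactly one. This level does not depend on $\varepsilon$, and it is far below the norm of the noise when $n$ and $d$ are unbalanced.

- *An optimal polynomial-time algorithm.* Orthogonal projection on an estimated subspace shortens weak directions and so creates false neighbors. We prove that it needs $s^2\gtrsim\sigma^2d/\varepsilon$. An oblique projection built from two conditionally independent estimates removes this bias, even when both estimates are almost orthogonal to the true subspace.

- *The role of noise in the query.* When the query is exact, repeated SVD truncation helps without any condition on $s$. It replaces $d\log n$ in the rate by $d\log k+k\log n$, and this is optimal.

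## 2. Related Works

**Noisy Neighbors and Matching.** The closest works are Abdullah et al. (2014) and Kannan et al. (2026). The former also obtain fast query time by iterated PCA, whereas we study only whether the neighbor can be identified. Collier and Dalalyan (2016) found the separation rate $\sigma\max\{\sqrt{\log n},(d\log n)^{1/4}\}$ for matching noisy features with no subspace structure. The same two scales appear in our raw rate.

**Spiked Matrices and Distance Estimation.** The level $\sigma(nd)^{1/4}$ is the classical threshold for an outlying singular value (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Cai and Zhang (2018) gave optimal rates for estimating singular subspaces. Peterfreund and Gavish (2021) studied multidimensional scaling at fixed rank under an average loss. Entrywise results such as Abbe et al. (2022) and Zhou and Chen (2025) assume incoherence. Our problem requires accuracy at every point of an arbitrary configuration, with no bound on its coherence or condition number. An effective variance like ours appears for two-component mixtures in Ndaoud (2022).

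**Techniques.** We use Gaussian cloning (see Brennan et al., 2018), block bidiagonalization of spiked matrices (Bloemendal and Virág, 2016), and the second moment method (Ingster and Suslina, 2003; Perry et al., 2018). Chen et al. (2021) observed that asymmetry reduces spectral bias. Oblique projectors are familiar from generalized Nyström approximation (Nakatsukasa, 2020).

## 3. Preliminaries

We write $s_k(M)$ for the $k$-th largest singular value of $M$, and $L=\log n$.

**Definition 3.1 (Instance).** Let $s\ge0$ and $\varepsilon\in(0,1]$. An instance consists of a query $x_0$ and points $x_1,\dots,x_n$ in a common $k$-dimensional linear subspace of $\mathbb R^d$, such that

1. the matrix $X$ with rows $x_1,\dots,x_n$ satisfies $s_k(X)\ge s$;
2. some $j^*\in[n]$ has $\|x_{j^*}-x_0\|\le1$, and all other $j\in[n]$ have $\|x_j-x_0\|\ge1+\varepsilon$.

We observe $y_i=x_i+\sigma g_i$ for $0\le i\le n$, where the $g_i\sim N(0,I_d)$ are independent. Taking $s=0$ removes the singular value assumption.

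**Definition 3.2 (Resolution).** The resolution $\varepsilon^*$ is the infimum of the $\varepsilon\in(0,1]$ for which some procedure outputs $j^*$ with probability at least $3/4$ on every instance. It equals $1$ if there is no such $\varepsilon$. Procedures may be randomized and may know $k,\sigma,s,\varepsilon$.

Our results are stated in terms of an effective variance and two rates:

$$
\bar\sigma^2=\sigma^2+\frac{\sigma^4d}{s^2},\qquad
\varepsilon_{\rm raw}=\sigma\sqrt L+\sigma^2\sqrt{dL},\qquad
\varepsilon_{\rm sub}=\bar\sigma\sqrt L+\bar\sigma^2\sqrt{kL}.
$$

Throughout, $\delta\in(0,1)$ is fixed and may be arbitrarily small. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\delta$.

**Assumption 3.3 (Low Dimension).** We have $k\ge2$ and $\min\{n,d\}\ge C_\delta(k+L)$ for a sufficiently large constant $C_\delta$.

## 4. Main Results

### 4.1 Theoretical Limits of Denoising

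Our first theorem applies to all procedures, regardless of running time. All proofs are in Appendix C.

**Theorem 4.1 (Lower Bounds on the Resolution).** Let Assumption 3.3 hold. For every $s\ge0$,

$$\varepsilon^*\gtrsim\min\{1,\varepsilon_{\rm raw},\varepsilon_{\rm sub}\}.$$

If $s^2\le(1-\delta)\sigma^2\sqrt{nd}$, then $\varepsilon^*\gtrsim\min\{1,\varepsilon_{\rm raw}\}$.

Comparing the noisy distances directly achieves $\varepsilon_{\rm raw}$. The second bound therefore shows that a singular value condition is needed for any improvement. In the hard instance, the query and its neighbor share a small displacement in a hidden direction. The rest of the energy in that direction is spread too thinly to be detected.

### 4.2 Oblique Projection as A New Approach

We first examine orthogonal projection. A *held-out projection rule* chooses, independently of the data, sets $I_j\subseteq[n]\setminus\{j\}$ of size at least $n/4$. It lets $P_j$ project on the top $k$ right singular vectors of the rows $(y_i)_{i\in I_j}$, and it returns the minimizer of $\|P_j(y_j-y_0)\|$. Projecting each half of the data on the singular subspace of the other half, as in Kannan et al. (2026), is such a rule.

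**Theorem 4.2 (Failure of Orthogonal Projection).** Let Assumption 3.3 hold, and let $c$ be a sufficiently small constant. Suppose that $\varepsilon\le c$, $\sigma+\sigma^2\sqrt k\le c\varepsilon$ and $s^2\le c\sigma^2d/\varepsilon$. Then every held-out projection rule fails with probability at least $0.9$ on some instance.

The cause is geometric. View an estimated subspace as the graph of a linear map $\Theta$ from the true subspace to its orthogonal complement. Orthogonal projection replaces the Euclidean form on the true subspace by $(I+\Theta^\top\Theta)^{-1}$. An oblique projection built from two estimates gives $(I+\Theta_2^\top\Theta_1)^{-1}$ instead. Independent errors are nearly orthogonal, so $\Theta_2^\top\Theta_1$ can be small even when both factors are large.

**Definition 4.3 (Oblique Distance Estimator).**

1. Use Lemma B.2 to split the observations into five independent noisy copies $y^{(0)},\dots,y^{(4)}$. Give copy $0$ the weight $w_0=(1+\delta/2)/(1+\delta)$, and each other copy the weight $(1-w_0)/4$. Let $Y_a$ have rows $y_1^{(a)},\dots,y_n^{(a)}$.
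2. Let $U\in\mathbb R^{n\times k}$ contain the top $k$ left singular vectors of $Y_0$.
3. Put $B_a=Y_a^\top U$ for $a=1,2$, and $\Pi=B_1(B_2^\top B_1)^{-1}B_2^\top$.
4. Estimate $\|x_i-x_j\|^2$ by $\widehat D_{ij}=(y_i^{(3)}-y_j^{(3)})^\top\Pi\,(y_i^{(4)}-y_j^{(4)})$.

Computing all distances to the query takes one truncated SVD and $O(ndk)$ further operations.

**Theorem 4.4 (Bounds for All Distances).** Let Assumption 3.3 hold and let $s^2\ge(1+\delta)\sigma^2\sqrt{nd}$. With probability $1-O(1/n)$, every pair $0\le i<j\le n$ satisfies, with $r=\|x_i-x_j\|$,

$$
|\widehat D_{ij}-r^2|\lesssim\bar\sigma r\sqrt L+\bar\sigma^2(\sqrt{kL}+L)+\Big(\frac{\sigma^2}{s^2}+\frac1d\Big)\sqrt{dL}\;r^2 .
$$

The three terms have separate sources.

**(1) The linear term** comes from the noise along the segment between the two points.

**(2) The quadratic term** comes from the product of two noise vectors. It involves $k$ where the raw distance involves $d$.

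**(3) The distortion term** comes from $\Theta_2^\top\Theta_1$. When $s\ge1$ and $\sigma^2d\ge1$, it is of no larger order than the linear term at $r=1$.

Theorems 4.1 and 4.4 together give our main result.

**Theorem 4.5 (Optimal Resolution).** Let Assumption 3.3 hold. Then

$$
\varepsilon^*\asymp
\begin{cases}
\min\{1,\varepsilon_{\rm raw}\},& s^2\le(1-\delta)\sigma^2\sqrt{nd},\\[2pt]
\min\{1,\varepsilon_{\rm raw},\varepsilon_{\rm sub}\},& s^2\ge(1+\delta)\sigma^2\sqrt{nd}.
\end{cases}
$$

Both rates are attained in polynomial time with success probability $1-O(1/n)$.

The jump at the transition can be polynomial. For $k=2$, $d=n$ and $\sigma=n^{-1/4}$, the resolution drops from a constant to order $n^{-1/4}\sqrt L$.

The gain over earlier methods can also be polynomial. Take $k=2$, $d=n^3$, $s^2=n$ and a small fixed $\varepsilon$. Held-out projection already fails at $\sigma\asymp n^{-1}$, and the raw rate requires $\sigma\lesssim n^{-3/4}$. Oblique projection tolerates the optimal level $\sigma\asymp n^{-1/2}L^{-1/4}$.

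Unit vectors spread isotropically in the subspace have $s_k(X)^2=n/k$. For this value of $s$, the answer has a simple form.

**Corollary 4.6.** Let Assumption 3.3 hold, fix $\varepsilon$, and let $k\ge L$ and $s^2=n/k$. Up to constants depending on $\varepsilon$, the largest noise level that permits recovery is

$$
\max\Big\{\frac1{dL},\ \min\Big\{\frac1{kL},\frac n{k^2d}\Big\}\Big\}^{1/4}.
$$

For $d\gg k$, the level $(kL)^{-1/4}$ is therefore attainable exactly when $n\gtrsim kd/L$.

### 4.3 Further Understanding of the Query Noise

The hard instances of Theorem 4.1 use the noise in the query. If the query is exact, truncation helps even at $s=0$.

**Theorem 4.7 (Noiseless Query).** Let Assumption 3.3 hold with $k\ge3$. Let $s=0$, and suppose that $y_0=x_0$. Then

$$
\varepsilon^*\asymp\min\big\{1,\ \sigma\sqrt{\log n}+\sigma^2\sqrt{k\log n}+\sigma^2\sqrt{d\log k}\big\},
$$

and this rate is attained in polynomial time.

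Truncation biases distances only downward, and the total bias is small. The true neighbor therefore stays on a short list. Repeating the step leaves $\mathrm{poly}(k)$ candidates, and only these are compared in the ambient space.

## 5. Conclusions

This paper determined when a hidden subspace makes noisy nearest neighbor search easier, and by how much. With a noisy query, the worst-case benefit begins at $s^2=\sigma^2\sqrt{nd}$ and is governed by the variance $\sigma^2+\sigma^4d/s^2$. Held-out orthogonal projection can lose this benefit through bias, and oblique projection recovers it. With an exact query, a smaller benefit remains under no spectral condition.

## Appendix A. Notations

| Notation | Description |
|---|---|
| $L$, $q$ | $\log n$ and $k+\log n$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $V$, $V_\perp$ | orthonormal bases of the data subspace and of its complement |
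| standard Gaussian | having independent $N(0,1)$ entries |
| w.h.p. | with probability $1-O(n^{-10})$ |

Assumption 3.3 makes $q/\min\{n,d\}$ as small, and $n$ as large, as needed in terms of $\delta$.

## Appendix B. Lemmas

**Lemma B.1** (Davidson and Szarek, 2001; Vershynin, 2018). Let $G$ be an $a\times b$ standard Gaussian matrix, let $g,g'$ be independent standard Gaussian vectors, and let $\Omega$ be a fixed matrix. For $t\ge1$, each of the following holds with probability $1-O(e^{-t})$.

1. $\|G\|\le\sqrt a+\sqrt b+\sqrt{2t}$, and $s_b(G)\ge\sqrt a-\sqrt b-\sqrt{2t}$ if $a\ge b$.
2. $\|G^\top G-aI\|\lesssim\sqrt{a(b+t)}+b+t$.
3. $|g^\top\Omega g'|\lesssim\|\Omega\|_F\sqrt t+\|\Omega\|t$.

**Lemma B.2 (Cloning).** Let $w_a>0$ and $\sum_aw_a\le1$. From $y\sim N(x,\sigma^2I)$ one can generate, without knowing $x$, independent vectors $y^{(a)}\sim N(x,\sigma^2I/w_a)$.

*Proof.* Add an unused weight so that $\sum_a w_a=1$. Draw independent $z_a\sim N(0,\sigma^2I/w_a)$ and set $y^{(a)}=y+z_a-\sum_bw_bz_b$. These vectors are jointly Gaussian with mean $x$, and $\mathrm{Cov}(y^{(a)},y^{(b)})=\mathbf 1_{a=b}\,\sigma^2I/w_a$. ∎

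**Lemma B.3 (Second Moment Method).** Let $m\ge2$. For $j\in[m]$, let $\mathbb P_j$ be the law of the observations from a random configuration which, with probability at least $0.99$, is an instance with $j^*=j$. Suppose that a single law $\mathbb Q$ satisfies

$$K:=\max_j\mathbb E_{\mathbb Q}(d\mathbb P_j/d\mathbb Q)^2\le m^{0.1}.$$

Then no procedure succeeds with probability $3/4$ on every instance.

Suppose further that under $\mathbb P_j$ the observations are $(S,\ z_0+\theta+\sigma G)$, where $z_0$ is fixed and $G$ is standard Gaussian and independent of $(S,\theta)$. If $\mathbb Q$ is the law of $(S,\ z_0+\sigma G)$, then

$$\mathbb E_{\mathbb Q}(d\mathbb P_j/d\mathbb Q)^2=\mathbb E\exp(\langle\theta,\theta'\rangle/\sigma^2),\tag{1}$$

where $\theta,\theta'$ are conditionally independent copies given $S$.

*Proof.* By Cauchy–Schwarz, $\mathbb P_j(\hat j=j)\le\sqrt{K\,\mathbb Q(\hat j=j)}$. The average over $j$ is at most $\sqrt{K/m}\le2^{-0.45}<0.99\cdot\frac34$.

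For (1), the likelihood ratio at $(S,z_0+\sigma G)$ is the average of $\exp(\langle\theta,G\rangle/\sigma-\|\theta\|_F^2/2\sigma^2)$ over $\theta$ given $S$. Square it and integrate over $G$. ∎

**Lemma B.4 (Signal Retained by Truncation).** Let $X\in\mathbb R^{n\times d}$ have rank $k$, with $s_k(X)^2\ge\lambda\ge(1+\delta/2)\sqrt{nd}$. Let $U$ contain the top $k$ left singular vectors of $Y=X+G$, where $G$ is standard Gaussian. Under Assumption 3.3, w.h.p.

$$s_k(X^\top U)^2\gtrsim\min\{\lambda,d\}.$$

*Proof.* Put $\gamma=\sqrt{nd}/\lambda\le(1+\delta/2)^{-1}$. Choose $J\ge2$, depending only on $\delta$, such that $\gamma^{2J-2}\le(1-\gamma)^2/2$.

**Step 1: bidiagonalization.** Let $U_1$ be an orthonormal basis of the column space of $X$. Define successive polar decompositions

$$
\Big(I-\sum_{l<i}V_lV_l^\top\Big)Y^\top U_i=V_iA_i,\qquad
\Big(I-\sum_{l\le i}U_lU_l^\top\Big)YV_i=U_{i+1}E_{i+1}.
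$$

Here $U_i,V_i$ have $k$ orthonormal columns, and $A_i,E_i$ are symmetric positive definite. By construction, $Y^\top U_1=V_1A_1$, and $Y^\top U_i=V_{i-1}E_i+V_iA_i$ for $i\ge2$.

The matrix $X$ enters only the first decomposition. At each later step, rotation invariance shows that the part of $G$ not yet examined is standard Gaussian between the remaining orthogonal complements. Thus, for $i\ge2$, the matrices $A_i$ and $E_i$ are polar factors of standard Gaussian matrices with $k$ columns and with $d-(i-1)k$ and $n-(i-1)k$ rows, respectively.

For $A_1$, split $Y^\top U_1$ into its components along $V$ and $V_\perp$. W.h.p. their least singular values are at least $\sqrt\lambda-C\sqrt q$ and $\sqrt d-C\sqrt q$. Lemma B.1 therefore gives, w.h.p. for all $i\le J$,

$$A_i\succeq(a_i-C\sqrt q)I,\qquad E_{i+1}\succeq(\sqrt n-C\sqrt q)I,$$

where $a_1=\sqrt{\lambda+d}$ and $a_i=\sqrt d$ for $i\ge2$.

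**Step 2: the $k$-th singular value.** Let $\alpha\in\mathbb R^J$ be a nonnegative unit vector, and put $\alpha_{J+1}=0$. The vectors $u=\sum_i\alpha_iU_ib$ with $b\in\mathbb R^k$ form a $k$-dimensional space. They satisfy $\|u\|=\|b\|$ and

$$Y^\top u=\sum_{i\le J}V_i(\alpha_iA_i+\alpha_{i+1}E_{i+1})b.$$

It follows that

$$s_k(Y)\ge\Big(\sum_{i\le J}(\alpha_ia_i+\alpha_{i+1}\sqrt n)^2\Big)^{1/2}-C\sqrt q=(\alpha^\top T_J\alpha)^{1/2}-C\sqrt q .$$

Here $T_J$ is the leading $J\times J$ block of the infinite tridiagonal matrix $T$ with diagonal $(\lambda+d,\,n+d,\,n+d,\dots)$ and off-diagonal $(\sqrt{n(\lambda+d)},\,\sqrt{nd},\,\sqrt{nd},\dots)$.

Substitution shows that $(\sqrt{d/(\lambda+d)},\gamma,\gamma^2,\dots)$ is an eigenvector of $T$ with eigenvalue

$$\mu=\frac{(\lambda+n)(\lambda+d)}\lambda=(\sqrt n+\sqrt d)^2+\lambda(1-\gamma)^2 .$$

Its first $J$ coordinates have squared norm at least $\gamma^2$. Normalizing them gives a vector $\alpha$ with

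$$\alpha^\top T_J\alpha\ge\mu-\sqrt{nd}\,\gamma^{2J-3}\ge(\sqrt n+\sqrt d)^2+\lambda(1-\gamma)^2/2 .$$

W.h.p. we also have $\|G\|\le\sqrt n+\sqrt d+C\sqrt q$. By Assumption 3.3, $\sqrt q(\sqrt n+\sqrt d+\sqrt\lambda)$ is an arbitrarily small multiple of $\lambda$. Hence $s_k(Y)^2\ge\|G\|^2+c\lambda$.

**Step 3: overlap.** Let $u$ be a unit vector in the span of $U$, and put $z=\|X^\top u\|$. W.h.p. $\|GV\|\le2\sqrt n$, so

$$\|G\|^2+c\lambda\le\|Y^\top u\|^2\le z^2+4z\sqrt n+\|G\|^2 .$$

This gives $z^2\gtrsim\min\{\lambda,\lambda^2/n\}\ge\min\{\lambda,d\}$. ∎

## Appendix C. Proofs of main results

The hard instances contain *anchors*, which are points $Re_l$ with $e_l$ a fixed basis vector and $R$ large. We use the following fact about them. Let $M\succeq0$ and let $P$ be an orthogonal projector. As $R\to\infty$, the least eigenvalue of $M+R^2P$ tends to the least eigenvalue of the compression of $M$ to $\ker P$, uniformly over bounded $M$. It is therefore enough to verify the singular value condition, with strict inequality, on the part of the data subspace orthogonal to the anchors. We write $e=e_1$.

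### Proof of Theorem 4.1

Call the first $m=\lfloor\sqrt n\rfloor$ points *candidates*. We apply Lemma B.3 to three constructions, in each of which candidate $j$ is the nearest neighbor.

**Construction 1: below the transition.** Write $\mathbb R^d=\mathbb R^{k-1}\oplus\mathbb R^D$ with $D=d-k+1$. Let $v\in\mathbb R^D$ be uniform on $\{\pm D^{-1/2}\}^D$, and put $h^2=3\varepsilon$. Set

$$x_0=hv,\qquad x_j=e+hv,\qquad x_i=e\ \text{ for the other candidates}.$$

Add the anchors $Re_1,\dots,Re_{k-1}$. The remaining $n'=n-m-k+1$ points are $3e+su_iv$, where $u$ is independent of $v$ and uniform on $\{\pm n'^{-1/2}\}^{n'}$.

Candidate $j$ is at distance $1$ from the query. All other points are at distance at least $\sqrt{1+3\varepsilon}\ge1+\varepsilon$. Also $\|Xv\|^2=h^2+s^2>s^2$, so the configuration is an instance.

Apply (1) with $S$ empty and $\theta=av^\top$. Here $a$ equals $h$ at rows $0$ and $j$, equals $su$ on the last $n'$ rows, and vanishes elsewhere. Since $\mathbb E e^{t\langle v,v'\rangle}\le e^{t^2/2D}$,

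$$
K\le\mathbb E\exp\frac{(2h^2+s^2\langle u,u'\rangle)^2}{2\sigma^4D}
\le\exp\Big(\frac{2(1+1/\delta)h^4}{\sigma^4D}\Big)\;\mathbb E\exp\frac{(1+\delta)s^4\langle u,u'\rangle^2}{2\sigma^4D}.
$$

Suppose that $s^2\le(1-\delta)\sigma^2\sqrt{nd}$. Assumption 3.3 gives $n'D\ge(1-\delta^2)nd$, so

$$t:=\frac{(1+\delta)s^4}{\sigma^4Dn'}\le1-\delta .$$

The variable $\sqrt{n'}\langle u,u'\rangle$ is $1$-sub-Gaussian. The last expectation is therefore at most $(1-t)^{-1/2}\le\delta^{-1/2}$. Hence $K\le m^{0.1}$, and recovery is impossible, whenever

$$\varepsilon\le c\,\sigma^2\sqrt{dL}.\tag{2}$$

**Construction 2: the linear term.** Let $s$ be arbitrary, and keep $v$ and the anchors. Set

$$x_0=(1+\varepsilon)v,\qquad x_j=\varepsilon v,\qquad x_i=0\ \text{ for the other candidates}.$$

Add one point $-(s+1)v$, and let all remaining points equal $Re$. This configuration is an instance.

Let $S$ consist of all observations other than the candidates. It reveals each sign $\xi_t=\sqrt D\,v_t$ through an independent Gaussian channel with signal-to-noise ratio

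$$b^2=\frac{(1+\varepsilon)^2+(s+1)^2}{\sigma^2D}.$$

Let $\xi_t'$ be a conditionally independent copy of $\xi_t$, and let $g\sim N(0,1)$. Since $\tanh$ is odd and $1$-Lipschitz,

$$\rho:=\mathbb E\,\xi_t\xi_t'=\mathbb E\tanh(b^2+bg)\le b^2 .$$

With $a=\varepsilon^2/(\sigma^2D)$, identity (1) gives

$$K=(\cosh a+\rho\sinh a)^D\le\min\big\{e^{Da},\ e^{D(a^2/2+ab^2)}\big\}.$$

The first exponent is $\varepsilon^2/\sigma^2$, and the second is $O(\varepsilon^2(1+s)^2/(\sigma^4d))$. Recovery is thus impossible whenever

$$\varepsilon\le c\max\Big\{\sigma\sqrt L,\ \frac{\sigma^2\sqrt{dL}}{1+s}\Big\}.\tag{3}$$

**Construction 3: the quadratic term.** Let $s>0$, and write $\mathbb R^d=\mathbb Re\oplus\mathbb R^D$ with $D=d-1$. Let $\Gamma\in\mathbb R^{D\times(k-1)}$ have independent $N(0,1/D)$ entries. Let $z$ be independent of $\Gamma$ and uniform on $\{\pm(k-1)^{-1/2}\}^{k-1}$. Put $w=\sqrt{12\varepsilon}\,\Gamma z$, and set

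$$x_0=w,\qquad x_j=e+w,\qquad x_i=e\ \text{ for the other candidates}.$$

Add one point $3e+3s\Gamma_l$ for each column $\Gamma_l$, and let all remaining points equal $Re$. With probability at least $0.99$, the singular values of $\Gamma$ lie in $[1/2,2]$. In that case $\|w\|^2\ge3\varepsilon$, and the configuration is an instance.

Let $S$ consist of all observations other than the query and the candidates. Let $(\Gamma',z',w')$ be a conditionally independent copy. The pairs $(\Gamma_{tl},\Gamma'_{tl})$ are independent Gaussian pairs with correlation

$$\rho=\frac{9s^2}{9s^2+\sigma^2D}\lesssim\frac{\sigma^2}{\bar\sigma^2}.$$

Given $z$ and $z'$, the pairs $(w_t,w_t')$ are therefore independent and Gaussian, with variances $12\varepsilon/D$ and correlation $\varrho=\rho\langle z,z'\rangle$. For standard Gaussians $\xi,\xi'$ with correlation $\varrho$, and for $0\le a\le1/8$,

$$\mathbb Ee^{a\xi\xi'}=\big((1-a\varrho)^2-a^2\big)^{-1/2}\le e^{a\varrho+3a^2}.$$

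In this construction $\langle\theta,\theta'\rangle=2\langle w,w'\rangle$, so we take $a=24\varepsilon/(\sigma^2D)$. This is at most $1/8$ when $\varepsilon\le c\sigma^2\sqrt{dL}$, because $L\le d$. By (1),

$$K\le e^{3Da^2}\,\mathbb Ee^{Da\rho\langle z,z'\rangle}\le\exp\Big(\frac{C\varepsilon^2}{\sigma^4d}+\frac{C\varepsilon^2}{\bar\sigma^4k}\Big).$$

Recovery is thus impossible whenever

$$\varepsilon\le c\min\big\{\sigma^2\sqrt{dL},\ \bar\sigma^2\sqrt{kL}\big\}.\tag{4}$$

**Combining the bounds.** Bounds (2) and (3) give the second claim of the theorem. If $s\le1$, the right side of (3) is of order $\varepsilon_{\rm raw}$, which gives the first claim. If $s>1$, it is of order $\bar\sigma\sqrt L$. Since $\bar\sigma\ge\sigma$, its sum with the right side of (4) is then at least $c\min\{\varepsilon_{\rm raw},\varepsilon_{\rm sub}\}$. ∎

### Proof of Theorem 4.2

Write $\mathbb R^d=\mathbb R^{k-1}\oplus\mathbb R^D$ and draw $v\sim N(0,I_D/D)$. Set

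$$x_0=0,\qquad x_1=e,\qquad x_2=(1+\varepsilon)v/\|v\|,\qquad x_3=3e+2sv .$$

Add the anchors $Re_1,\dots,Re_{k-1}$, and let all remaining points equal $Re$. With probability at least $0.99$ we have $\|v\|^2\in[1/2,2]$, and then the configuration is an instance with $j^*=1$.

Let $\sigma G$ be the noise matrix. By Weyl's inequality, every row indexed by $I_1$ satisfies $\|(I-P_1)y_i\|\le\sigma\|G\|$. One of these rows has $x_i=Re$, so $\|(I-P_1)e\|\le2\sigma\|G\|/R$. For large $R$, we get $\|P_1x_1\|^2\ge1-\varepsilon/4$ with probability at least $0.99$.

Next, condition on $I_2$ and on all observations except $y_0$ and $y_2$. This fixes $P_2$. It leaves $v$ Gaussian with covariance $\tau I_D/D$, where

$$\tau=\frac{\sigma^2D}{4s^2+\sigma^2D}\ge\frac{\varepsilon}{16c}.$$

The space $\mathbb R^D\cap\ker P_2$ has dimension at least $D-k$. A noncentral chi-square variable stochastically dominates a central one, so $\|(I-P_2)v\|^2\ge\tau/2$ with probability at least $0.99$. For small $c$, this gives

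$$\|P_2x_2\|^2\le(1+\varepsilon)^2(1-\tau/4)\le1-\varepsilon .$$

Finally, $g_j-g_0$ is independent of $(P_j,x_j)$. With probability at least $0.99$, for $j=1,2$,

$$\|P_j(y_j-y_0)\|^2=\|P_jx_j\|^2+2\sigma^2k+O(\sigma+\sigma^2\sqrt k).$$

On these four events the rule prefers point $2$ to point $1$. Averaging over $v$ gives a fixed instance on which it fails with probability at least $0.9$. ∎

### Proof of Theorem 4.4

Copies $1$ to $4$ have a common variance $\sigma_1^2\asymp\sigma^2$. Apply Lemma B.4 to the rescaled copy $0$, with $\lambda=w_0s^2/\sigma^2$. W.h.p.,

$$s_k(X^\top U)^2\gtrsim\min\{s^2,\sigma^2d\}\ge\sigma^2\min\{n,d\}.$$

**Step 1: structure of $\Pi$.** Given $U$, we can write

$$B_a=VA_a+\sigma_1V_\perp H_a,\qquad A_a=V^\top X^\top U+\sigma_1N_a .$$

The matrices $N_1,N_2\in\mathbb R^{k\times k}$ and $H_1,H_2\in\mathbb R^{(d-k)\times k}$ are independent and standard Gaussian. W.h.p. $\|N_a\|\lesssim\sqrt q$, so Assumption 3.3 gives $s_k(A_a)^2\gtrsim\min\{s^2,\sigma^2d\}$. Define

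$$T_a=\sigma_1A_a^{-1},\qquad W_a=B_aA_a^{-1}=V+V_\perp H_aT_a,\qquad\kappa=\frac{\sigma^2}{s^2}+\frac1d .$$

W.h.p. $\|T_a\|^2\lesssim\kappa$ and $\|H_a\|\le2\sqrt d$. Hence $\|W_a\|^2\lesssim\kappa d=\bar\sigma^2/\sigma^2$. Moreover,

$$\Pi=W_1(I+F)^{-1}W_2^\top,\qquad F=T_2^\top H_2^\top H_1T_1 .$$

Condition on $U,N_1,N_2,H_2$. Then $F=MZT_1$, where

$$M=T_2^\top(H_2^\top H_2)^{1/2},\qquad Z=(H_2^\top H_2)^{-1/2}H_2^\top H_1 .$$

The matrix $M$ is fixed, and $Z$ is a $k\times k$ standard Gaussian matrix. Since $s^2\ge\sigma^2\sqrt{nd}$,

$$\beta:=\|M\|\,\|T_1\|\lesssim\kappa\sqrt d\le n^{-1/2}+d^{-1/2}.$$

Assumption 3.3 makes $\beta\sqrt q$ small. Thus w.h.p. $\|F\|\le\beta\|Z\|\le1/2$.

**Step 2: distortion.** Fix a unit vector $b\in\mathbb R^k$. Put

$$p=\frac{M^\top b}{\|M^\top b\|},\qquad z=Z^\top p,\qquad Z'=Z-pz^\top .$$

The vector $z$ is standard Gaussian and independent of $Z'$, and $\|Z'\|\le\|Z\|$. On the event $\beta\|Z'\|\le1/2$, the matrix $Q=(I+MZ'T_1)^{-1}$ has norm at most $2$. The Sherman–Morrison formula gives

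$$
1-b^\top(I+F)^{-1}b=b^\top F(I+F)^{-1}b=\frac{\|M^\top b\|\;z^\top T_1Qb}{1+z^\top T_1QMp}.
$$

Given $Z'$, both the numerator and $z^\top T_1QMp$ are centered Gaussians with standard deviation at most $2\beta$. The fraction is therefore $O(\beta\sqrt L)$ w.h.p.

Now take $x=x_i-x_j=rVb$. Since $V^\top W_a=I$, we have $x^\top\Pi x=r^2\,b^\top(I+F)^{-1}b$. Hence

$$|x^\top\Pi x-r^2|\lesssim\kappa\sqrt{dL}\,r^2 .$$

**Step 3: noise.** We have $\widehat D_{ij}=(x+\xi)^\top\Pi(x+\xi')$, where $\xi,\xi'\sim N(0,2\sigma_1^2I)$ are independent of each other and of $\Pi$. Step 1 gives

$$\|\Pi x\|+\|\Pi^\top x\|\lesssim\frac{\bar\sigma}{\sigma}\,r,\qquad\|\Pi\|\lesssim\frac{\bar\sigma^2}{\sigma^2},\qquad\|\Pi\|_F\le\sqrt k\,\|\Pi\|.$$

W.h.p. the two linear terms are $O(\bar\sigma r\sqrt L)$. By Lemma B.1, $|\xi^\top\Pi\xi'|\lesssim\bar\sigma^2(\sqrt{kL}+L)$ w.h.p. A union bound over the pairs completes the proof. ∎

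### Proof of Theorem 4.5

The lower bounds are those of Theorem 4.1. For the upper bounds, put $r_j=\|x_j-x_0\|$. It suffices to estimate every $r_j^2$ within $\frac\varepsilon4\max\{1,r_j^2\}$ and return the smallest estimate, because $(1+\varepsilon)^2(1-\varepsilon/4)>1+\varepsilon/4$.

By Lemma B.1, w.h.p.

$$\|y_j-y_0\|^2-2\sigma^2d=r_j^2+O(\sigma r_j\sqrt L+\sigma^2\sqrt{dL}).$$

Raw distances therefore succeed when $\varepsilon\ge C\varepsilon_{\rm raw}$.

Now let $s^2\ge(1+\delta)\sigma^2\sqrt{nd}$ and $C\varepsilon_{\rm sub}\le\varepsilon\le1$. If $s<1$ or $\sigma^2d<1$, then $\varepsilon_{\rm raw}\le2\bar\sigma\sqrt L$, so raw distances again succeed. Otherwise,

$$\kappa\sqrt{dL}\le\frac{\sigma^2\sqrt{dL}}s+\sigma\sqrt L\le2\bar\sigma\sqrt L,\qquad\bar\sigma^2L\le\varepsilon_{\rm sub}^2\le\varepsilon_{\rm sub}.$$

Theorem 4.4 then gives $|\widehat D_{0j}-r_j^2|\lesssim\varepsilon_{\rm sub}\max\{1,r_j^2\}$ for all $j$. ∎

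### Proof of Corollary 4.6

Take $\delta=1/2$. Since $d\ge k\ge L$, the rate $\varepsilon_{\rm raw}$ is small exactly when $\sigma^4dL$ is small. Likewise, $\varepsilon_{\rm sub}$ is small exactly when $(\sigma^2+\sigma^4dk/n)\sqrt{kL}$ is small. The transition lies at $\sigma^4=n/(k^2d)$.

If $\sigma^4$ is a small multiple of $\min\{1/(kL),\,n/(k^2d)\}$, then $s$ is above the transition and $\varepsilon_{\rm sub}$ is small. Together with the raw rate, this proves sufficiency.

Conversely, let $\sigma$ exceed the stated level by a large factor. Then $\varepsilon_{\rm raw}$ is large. In addition, either $\varepsilon_{\rm sub}$ is large or $s$ is below the transition. Bounds (2)–(4) exclude recovery in both cases. ∎

### Proof of Theorem 4.7

**Upper bound.** Translate so that $x_0=0$. Suppose that

$$\sigma\sqrt L+\sigma^2\sqrt{kL}+\sigma^2\sqrt{d\log k}\le c\varepsilon .$$

Let $m_0=n$, $m_{t+1}=\lceil m_t^{3/4}\rceil$ and $\ell_t=\log m_t$. Round $t$ reduces $m_t$ candidates to $m_{t+1}$. Rounds continue while $m_t>m_*:=(C_1k)^8$. We choose the large constant $C_1$ first and the small constant $c$ afterwards.

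The $\ell_t$ decrease geometrically, so $\sum_t(\sqrt{\ell_t/L}+1/\ell_t)=O(1)$. Lemma B.2 therefore provides one final copy with variance $2\sigma^2$, and three fresh copies for round $t$ with variance

$$\sigma_t^2\lesssim\sigma^2\min\{\sqrt{L/\ell_t},\ \ell_t\}.$$

Fix a round, and write $m=m_t$ and $\ell=\ell_t$. Then

$$\sigma_t\sqrt\ell+\sigma_t^2(\sqrt{k\ell}+\ell)\lesssim c\varepsilon,\qquad\sigma_t^2\sqrt d\lesssim c\varepsilon\ell .\tag{5}$$

*The round.* Let $X$ be the $m\times d$ matrix of surviving points, and let $Y_0,Y_1,Y_2$ be its fresh copies. We truncate along the shorter side.

- If $d\le m$, let $P$ project on the top $k$ right singular vectors of $Y_0$, and put $\mathcal R(Y)=Y(I-P)$.
- If $d>m$, let $P$ project on the top $k$ left singular vectors of $Y_0$, and put $\mathcal R(Y)=(I-P)Y$.

With subscript $j$ denoting a row, define the score

$$\psi_j=\langle(Y_1)_j,(Y_2)_j\rangle-\langle\mathcal R(Y_1)_j,\mathcal R(Y_2)_j\rangle .$$

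If $d>m$, reset $\psi_j=-\infty$ for the indices with $P_{jj}>m^{-1/2}$. There are at most $k\sqrt m$ such indices. Keep the $m_{t+1}$ smallest scores. All estimates below hold together with probability $1-O(1/m)$.

*Bias.* Before resetting, the mean of $\psi_j$ given $P$ is $\|x_j\|^2-b_j$, where $b_j=\|\mathcal R(X)_j\|^2$. We claim that

$$\sum_jb_j\lesssim k\sigma_t^2\sqrt{md}.\tag{6}$$

Suppose that $d\le m$; the other case follows by transposition. Project the columns of $Y_0$ on a fixed $k$-dimensional space containing the columns of $X$, and call the result $\widetilde X$. By Lemma B.1,

$$Y_0^\top Y_0-\sigma_t^2(m-k)I=\widetilde X^\top\widetilde X+N,\qquad\|N\|\lesssim\sigma_t^2\sqrt{md},\qquad\|\widetilde X-X\|\lesssim\sigma_t\sqrt d .$$

The $(k+1)$-th eigenvalue of $\widetilde X^\top\widetilde X+N$ is at most $\|N\|$, and $P$ projects on its top $k$ eigenvectors. Hence $\|\widetilde X(I-P)\|^2\le2\|N\|$, and so $\|X(I-P)\|^2\lesssim\sigma_t^2\sqrt{md}$. This matrix has rank at most $k$, which proves (6).

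*Fluctuations.* If $d\le m$, the score is an inner product of $k$-dimensional projections. It deviates from its mean by

$$O\big(\sigma_t\|x_j\|\sqrt\ell+\sigma_t^2(\sqrt{k\ell}+\ell)\big).$$

If $d>m$, a score that was not reset equals $\mathrm{tr}(Y_1^\top\Omega Y_2)$. Here $\Omega=e_je_j^\top-ww^\top$ and $w=(I-P)e_j$, with $e_j$ the $j$-th basis vector of $\mathbb R^m$. We have

$$\|\Omega\|_F\le2\sqrt{P_{jj}}\le2m^{-1/4},\qquad\|\Omega X\|_F\le\|x_j\|+\sqrt{b_j}.$$

By Lemma B.1, the deviation is

$$O\big(\sigma_t(\|x_j\|+\sqrt{b_j})\sqrt\ell+\sigma_t^2m^{-1/4}\sqrt{d\ell}\big).$$

In both cases, (5) shows that every finite score satisfies

$$\big|\psi_j-\|x_j\|^2+b_j\big|\le\frac\varepsilon{20}\big(1+\|x_j\|+\sqrt{b_j}\big).$$

*Survival.* This inequality gives $\psi_{j^*}\le1+\varepsilon/2$. It also shows that every other finite score with $b_j\le\varepsilon/2$ exceeds $1+\varepsilon$. By (5) and (6), only $O(k\ell\sqrt m)$ indices can have a score at most $\psi_{j^*}$. This number is below $m^{3/4}$ because $m>(C_1k)^8$. Hence $j^*$ survives the round.

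The failure probabilities sum to $O(1/m_*)$. At the end, at most $m_*$ candidates remain, and $\log m_*\lesssim\log k$. Compare their raw norms in the final copy. By the raw estimate in the proof of Theorem 4.5, with $\log m_*$ in place of $L$, this finds $j^*$ with probability $1-O(1/m_*)$.

**Lower bound.** Take $x_0=0$ throughout. First let $x_j=e$, and let all other points equal $(1+\varepsilon)e$. Identity (1) gives $K=e^{\varepsilon^2/\sigma^2}$. Lemma B.3 with $m=n$ then excludes $\varepsilon\le c\sigma\sqrt L$.

Next take $m$ candidates. Let $x_j=e$, and let the other candidates be $e+w_i$, where the $w_i\sim N(0,6\varepsilon I_D/D)$ are independent and lie in a fixed $D$-dimensional space orthogonal to $e$. Put any remaining points at $3e$. Both choices

$$(m,D)=(n,\ k-1)\qquad\text{and}\qquad(m,D)=(k-1,\ d-1)$$

give a configuration that spans at most $k$ dimensions. If $D\ge C\log m$, then with probability at least $0.99$ all $\|w_i\|^2\ge3\varepsilon$, and the configuration is an instance.

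Let $\mathbb Q$ be the law under which all $m$ candidates are perturbed. It differs from $\mathbb P_j$ only in the variance of $D$ independent coordinates. With $a=6\varepsilon/(\sigma^2D)$,

$$K=\Big(\frac{1+a}{\sqrt{1+2a}}\Big)^D\le e^{Da^2/2}.$$

Lemma B.3 therefore excludes $\varepsilon\le c\sigma^2\sqrt{D\log m}$.

The second choice of $(m,D)$ gives the term $\sigma^2\sqrt{d\log k}$. The first gives $\sigma^2\sqrt{kL}$ when $k-1\ge CL$. For smaller $k$, we have $\min\{1,\sigma^2\sqrt{kL}\}\lesssim\sigma\sqrt L$, so that term is already covered. ∎

## Appendix D. Limitations

- The algorithms use Gaussian noise with known $\sigma$ and known $k$. The choice between raw and oblique distances in Theorem 4.5 also uses $s$.
- The location of the transition is exact, but the resolution on each side is determined only up to constants that depend on $\delta$. We do not describe the critical window.
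- The bounds are worst-case over configurations with $s_k(X)\ge s$. Additional structure, such as good conditioning, may make recovery easier.
- The procedures scan all points. We do not address sublinear query time.
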